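# Steady-State Deviation of Long Sparsity-Aware Subband Adaptive Filters without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the steady-state mean-square deviation (MSD) of the four sparsity-aware normalized subband adaptive filter (NSAF) algorithms studied by Yu, Zhao, de Lamare and Lu, as the filter length $M$ grows at a fixed step size. Their analysis treats the weights as independent of the regressors, Gaussian and separable, and the subband inputs as white. We use none of these approximations. We assume white Gaussian noise, a paraunitary bank with $N$ subbands, and a colored linear input with smooth sub-Gaussian innovations. The number $Q$ of nonzero taps lies between two fixed powers of $M$, and the penalty intensity lies in an explicit range. We prove a two-term formula with a polynomially small error. It holds in expectation for step sizes below $2/N$, and with high probability up to $2$ when the subbands are uncorrelated at lag zero. If the nonzero taps are not too small, it gives the leading constants of the best intensity in the range, of the minimal MSD, and of the intensity at which the advantage over NSAF ends.

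## 1. Introduction

Long adaptive filters, such as echo cancellers, usually operate on strongly colored signals. The NSAF algorithm [2] handles such signals by normalizing its update separately in each subband. When most taps of the unknown system vanish, a zero attractor can be added to the update, as was first done for the least mean square (LMS) algorithm [3]. This leads to the $l_1$-NSAF and reweighted $l_1$-RNSAF algorithms of Choi [4], and to the cheaper $l_1$-qNSAF and $l_1$-qRNSAF algorithms of Yu, Zhao, de Lamare and Lu [1].

The main theoretical result of [1] is a steady-state MSD expression for these four algorithms. It implies that they outperform NSAF when the intensity satisfies $0<\beta<\beta^*$ [1, (47)–(49)]. Both statements rest on the independence assumption, and both involve unknown moments that themselves depend on $\beta$. To evaluate them, [1] further assumes Gaussian weight errors, separable cross moments and white subband inputs.

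Later subband analyses retain the independence assumption [5], [6], and [5] also retains the Gaussian and separability approximations. Approximate fullband models are given in [7], [8]. Scaling limits of nonsmooth recursions have been studied for independent samples [9] and for vanishing step size [10]. For linear LMS filters, the effect of overlapping regressors has been described by a transfer-function approximation [11] and a traveling-wave model [12]. We know of no earlier proof of a steady-state formula for a zero-attracting filter on a tapped delay line at fixed step size. Our contributions, all under Assumptions 1–4 below, are as follows.

1) We prove such a formula for all four algorithms (Theorem 1). In particular, the original and quasi algorithms agree to leading order, which [1] observed by simulation.

2) For step sizes below $2/N$ and nonzero taps that are not too small, we obtain $\beta^*$, the best intensity and the minimal MSD with their leading constants, within the range of intensities covered (Theorem 2).

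3) We show that the lagged input correlations, which the independence assumption discards, change the leading terms. In a first-order autoregressive example, they multiply the two terms by about $9.8$ and $0.057$.

Unlike the model in [1], our results are asymptotic in $M$ and restrict the input and noise distributions.

The proof builds an approximate trajectory and shows that the algorithm is attracted to it. The filter $G$ below is a subband version of the transfer function in [11], and the energy inequality is in the spirit of [13]. We also use the leave-one-out idea [14], the Rademacher–Menshov dyadic decomposition, Lindley's recursion and restricted isometries [15], [16].

We write $\|\cdot\|$ for the Euclidean or operator norm, and also $|\cdot|$ for the Euclidean norm in $\mathbb R^N$. For a sequence $a$ and a time interval $I$, $\|a\|_I^2=\sum_{k\in I}|a_k|^2$. Convolution in $k$ is denoted by $*$. Constants $c,C>0$ do not depend on $M$. An event holds *with high probability* (w.h.p.) if, for every $D$, it fails with probability at most $M^{-D}$ for large $M$. As in random matrix theory, $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le M^\iota Y$ w.h.p. for every $\iota>0$. These statements are uniform in all indices, so polynomially many of them hold simultaneously.

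Section 2 describes the algorithms and Section 3 analyzes them. Section 4 treats the intensity parameter, Section 5 gives an example, and Section 6 concludes. Auxiliary estimates are proved in the appendices.

## 2. Sparsity-aware NSAF algorithms

The observations are

$$d(n)=\sum_{m=0}^{M-1}w^o_m\,u(n-m)+\eta(n),\tag{1}$$

where $w^o$ has support $S$ of size $Q$. An analysis bank splits $u,d,\eta$ into subband signals $u_i,d_i,\eta_i$, $0\le i<N$. Put $\mathbf u_i(k)=(u_i(kN-m))_{m=0}^{M-1}$ and $e_i(k)=d_i(kN)-\mathbf u_i^T(k)w_k$. Starting from $w_0=0$, the algorithms are

$$w_{k+1}=w_k+\mu\sum_i\frac{e_i(k)\mathbf u_i(k)}{\|\mathbf u_i(k)\|^2}-\beta(\mathbf I-\chi A_k)f(w_k),\qquad A_k=\sum_i\frac{\mathbf u_i(k)\mathbf u_i^T(k)}{\|\mathbf u_i(k)\|^2},\tag{2}$$

where, entrywise,

$$f(w)=\frac{\operatorname{sgn}w}{1+|w|/\varepsilon}=\operatorname{sgn}w+f_1(w).\tag{3}$$

The original algorithms have $\chi=1$ and the quasi algorithms have $\chi=0$. The $l_1$ penalty is $\varepsilon=\infty$. A finite $\varepsilon$ gives the reweighted penalty, whose intensity in the notation of [1] is $\beta\varepsilon$. The function $f_1$ is $(1/\varepsilon)$-Lipschitz and $f_1(0)=0$.

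Let $\sigma_{u,i}^2$ be the variance of $u_i$, and define

$$z(n)=(u_i(n)/\sigma_{u,i})_i,\qquad z_{k,m}=z(kN-m),\qquad \nu_k=(\eta_i(kN)/\sigma_{u,i})_i .$$

Let $U_k$ be the $M\times N$ matrix with rows $z_{k,m}^T$, and let $U_{k,J}$ consist of its rows in a set $J$. Let $D_k$ be the inverse of the diagonal part of $M^{-1}U_k^TU_k$. Then $A_k=M^{-1}U_kD_kU_k^T$, and the deviation $x_k=w_k-w^o$ obeys

$$x_{k+1}=x_k+hU_ka_k-\beta f(w_k),\qquad a_k=D_k\Big(\nu_k-U_k^Tx_k+\frac{\chi\beta}{\mu}U_k^Tf(w_k)\Big).\tag{4}$$

Here and below,

$$h=\frac\mu M,\qquad \lambda=\frac\beta h,\qquad T=\lambda^{-2},\qquad r^2=\frac QT+\frac TM.\tag{5}$$

## 3. Performance analyses

The bank, the signal laws, $\mu$, $\varepsilon$ and $\chi$ are fixed as $M\to\infty$, whereas $w^o$ and $\beta$ may depend on $M$.

**Assumption 1**: The noise is zero-mean white Gaussian with variance $\sigma_\eta^2>0$, and is independent of the input.

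**Assumption 2**: The bank is real, FIR and paraunitary. That is, filtering followed by decimation is $N^{-1/2}$ times an orthogonal map of $\ell_2$.

**Assumption 3**: The input is the stationary output of a causal filter with an exponentially decaying impulse response and no zeros on the unit circle. Its innovations $\xi(n)$ are i.i.d. and sub-Gaussian, with mean zero and variance one. They have a positive $C^2$ density whose logarithm has second derivative bounded below.

**Assumption 4**: For fixed $\gamma,C_0,C_w>0$,

$$\|w^o\|_\infty\le C_w,\qquad M^\gamma\le Q\le C_0T,\qquad T\le M^{1-\gamma}.\tag{6}$$

Assumption 3 covers stable Gaussian autoregressive inputs. The conditions on $T$ say that $\mu M^{(\gamma-3)/2}\le\beta\le\mu M^{-1}\sqrt{C_0/Q}$.

The $\nu_k$ are i.i.d. Gaussian with covariance $\Sigma=\operatorname{diag}(\sigma_\eta^2/(N\sigma_{u,i}^2))$. Also $z(n)=\sum_{l\ge0}g_l\xi(n-l)$ with exponentially decaying $g_l$. The input spectrum is bounded above and below, and the bank is orthogonal and power complementary. Therefore

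$$c\mathbf I\preceq\operatorname{Cov}\big((z_{k,m})_k\big)\preceq C\mathbf I\ \text{ for each }m,\qquad c\|x\|^2\le E|U_k^Tx|^2\le C\|x\|^2.\tag{7}$$

Let $\Gamma_j=E\,z(n)z^T(n-jN)$ and $\Gamma(q)=\sum_{j\in\mathbb Z}\Gamma_jq^j$. Since $\Gamma_0$ is a correlation matrix, $1\le\|\Gamma_0\|\le N$. For $0<\mu<2/\|\Gamma_0\|$, define

$$G(q)=\sum_{j\ge0}G_jq^j=\Big(\mathbf I+\mu\sum_{j\ge1}\Gamma_jq^j\Big)^{-1}.\tag{8}$$

On $|q|=1$, twice the Hermitian part of the matrix being inverted is $2\mathbf I-\mu\Gamma_0+\mu\Gamma(q)\succeq c\mathbf I$. The maximum principle extends this bound to the disc. So $G$ is analytic beyond the closed disc, the $G_j$ decay exponentially, and $G+G^*\succeq c\mathbf I$ on the circle. Set

$$K=\sum_{j\ge0}E\,[U_kG_jU_{k-j}^T],\qquad V=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big(\Gamma G\Sigma G^*\big)(e^{i\omega})\,d\omega>0.\tag{9}$$

By (7), the Toeplitz matrix $K$ satisfies $\|K\|\le C$ and $x^TKx\ge c\|x\|^2$.

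Let $\operatorname{Sgn}$ be the subdifferential of $|\cdot|$. Define $v,s\in\mathbb R^M$ by

$$Kv+\lambda s=0,\qquad s_m\in\operatorname{Sgn}(w_m^o+v_m)+f_1(w_m^o+v_m).\tag{10}$$

Since $\lambda\to0$, the map $K+\lambda f_1(w^o+\cdot)$ is Lipschitz and strongly monotone for large $M$. As $\operatorname{Sgn}$ is maximal monotone, (10) has exactly one solution. Off $S$ we have $v_ms_m\ge0$, so $c\|v\|^2\le-\lambda v^Ts\le\lambda\sqrt Q\|v\|$. Hence $\|v\|\le C\lambda\sqrt Q\le Cr$ and $\|s\|\le C\sqrt Q$. Finally, put

$$\mathcal M(\beta)=\|v\|^2+\frac{\mu^4V^2}{2M^3\beta^2}.\tag{11}$$

**Theorem 1**: *Let Assumptions 1–4 hold and let $0<\mu<2/\|\Gamma_0\|$. There is a constant $C_1$ such that, for each of the four algorithms and uniformly in $k\ge M^{C_1}$, w.h.p.*

$$\Big|\,\|w_k-w^o\|^2-\mathcal M(\beta)\Big|\le M^{-\gamma/30}\,r^2.\tag{12}$$

*If $\mu<2/N$, then for large $M$ the same inequality holds with $E\|w_k-w^o\|^2$ in place of $\|w_k-w^o\|^2$, for all $k\ge M^{C_1}$.*

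**Remark 1**: The first term of (11) is the squared bias. The second is the fluctuation of the zero taps, whose relaxation time is of order $T$. If the nonzero taps have size at least $c/\sqrt Q$, then $\mathcal M(\beta)\asymp r^2$ (Section 4), so (12) bounds the relative error. The formula does not involve $\chi$.

### 3.1 Reference trajectory

Fix the auxiliary quantities

$$\kappa=\frac\gamma{10},\quad W=\lceil TM^\kappa\rceil,\quad L=\lceil\log^2M\rceil,\quad R=\frac{\beta W}8,\quad\theta=rM^{-\kappa/2}.\tag{13}$$

A *window* is a time interval $[t,t+W)$. From (6) we get $r\le C$ and

$$\lambda+M^{-1/2}+W/M+r(W/M)^{1/4}+\sqrt{Q/W}\le C\theta.\tag{14}$$

Let $\Lambda(I,J)$ be the norm of the map $x\mapsto(U_{k,J}^Tx)_{k\in I}$. The next two lemmas are proved in Appendix A.

**Lemma 1**: *(a) $|z_{k,m}|+|\nu_k|\prec1$ and $M^{-1}U_k^TU_{k-j}=\Gamma_j+O_\prec(M^{-1/2})$. Hence $D_k=\mathbf I+O_\prec(M^{-1/2})$, and $\mu\|A_k\|\le2-c$ w.h.p.*

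*(b) If $|I|\le CW$, then $\Lambda(I,J)^2\prec n$ for all subsets $J$ of a given interval of $n\ge W$ taps.*

*(c) Let $W\le|I|\le M^2$ and $n_I=\lfloor|I|/\log^7M\rfloor$. W.h.p., $\|U^Tx\|_I^2\asymp|I|\,\|x\|^2$ for all $2n_I$-sparse $x$. Consequently, whenever $x=x'+x''$ with disjoint supports and $x'$ is $n_I$-sparse,*

$$\|x\|\prec|I|^{-1/2}\big(\|U^Tx\|_I+\|x''\|_1\big).\tag{15}$$

For a sequence $b$ on $I$, put $b_m^\sharp=\max_{I'}|\sum_{k\in I'}z_{k,m}^Tb_k|$, the maximum being over subintervals of $I$. The next lemma is deterministic, so its data may depend on the signals in any way.

**Lemma 2**: *Let $I=[t,t+n)$ with $n\le CW$, and let $\Lambda=\Lambda([t,t+n+L),J)$. Suppose that $d_k\in\mathbb R^J$ satisfies*

$$d_{k+1}=\Theta_kd_k+hU_{k,J}b_k+\psi_k,\qquad k\in I,\tag{16}$$

*with diagonal $0\preceq\Theta_k\preceq\mathbf I$. Then*

$$\|b^\sharp\|\le C\log M\,\Lambda\|b\|_I,\qquad|d_{k,m}|\le|d_{t,m}|+hb_m^\sharp+\sum_{j\in I}|\psi_{j,m}|,\tag{17}$$

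*and, for $0\le l\le L$,*

$$\big\|(U_{k+l,J}^Td_k)_k\big\|_I\le C\log^3M\Big\{\Lambda\Big(\|d_t\|+\sum_{j\in I}\|\psi_j\|\Big)+h\Lambda^2\|b\|_I\Big\}.\tag{18}$$

*Suppose instead that $\Theta_kd_k$ is replaced by $d_k-\sigma_k$, where $|\sigma_{k,m}|\le2\beta$, and $\sigma_{k,m}d_{k,m}\ge0$ whenever $|d_{k,m}|\ge\beta$. Then $d$ stays entrywise within $3\beta$ of a solution of (16) with the same $d_t,b,\psi$.*

Let

$$S^+=S\cup\operatorname{supp}v\cup\{m:|s_m|>1/16\},$$

and let $Z$ be its complement. On $S^+\setminus S$ we have $|s_m|\ge c$, so $|S^+|\le CQ$. In particular, $\Lambda(I,S^+)^2\le CW$ w.h.p. when $|I|\le CW$.

Let $\operatorname{sat}$ be clipping to $[-1,1]$, and let $\operatorname{soft}(y)=y-\beta\operatorname{sat}(y/\beta)$. The *flow driven by* a sequence $a$ is

$$y_{k+1,m}=\operatorname{soft}(y_{k,m})+hz_{k,m}^Ta_k,\qquad m\in Z.\tag{19}$$

Since $\operatorname{soft}$ is nondecreasing and 1-Lipschitz, the difference of two flows satisfies (16). Moreover, $\beta(\operatorname{sgn}x-\operatorname{sat}(y/\beta))$ meets the last hypothesis of Lemma 2 with $d=x-y$.

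Write $\mathcal R(y)_k=U_{k,Z}^Ty_{k-L}$. Let $y^0$ and $y^1$ be the flows that vanish up to time $-10W$ and are then driven, respectively, by

$$a^0=G*\nu,\qquad a^1=a^0-G*\big(U^Tv+\mathcal R(y^0)\big).\tag{20}$$

On $S^+$, start from $p_{-10W}=0$ and set

$$p_{k+1}=(1-1/W)p_k+hU_{k,S^+}a_k^1-\beta s_{S^+}.\tag{21}$$

The *reference trajectory* $y_k$ equals $v+p_k$ on $S^+$ and $y_k^1$ on $Z$. Its properties are proved in Appendices B and C.

**Lemma 3**: *For every fixed $C$, uniformly over windows $I=[t,t+W)$ with $0\le t\le M^C$ and over $t\le k\le t+W$:*

*(a) W.h.p., $|y_{k,m}|\le R$ and $h(a^1)^\sharp_m\le R$ for all $m\in Z$.*

*(b) Let $\pi_m$ be the diameter of the image of $[-3R,3R]$ under the flow driven by $a^1$ over $I$. Then $\|\pi\|\prec\sqrt{hW}\,\theta$.*

*(c) $\|p_k\|\prec hW\theta$.*

*(d) $\|a^1+U^Ty-\nu\|_I\prec\sqrt W\theta$.*

*(e) $\|y_k\|^2=\mathcal M(\beta)+O_\prec(r\theta)$.*

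### 3.2 Stable convergence conditions

**Lemma 4**: *There is $C_2$ such that $\|x_k\|\le M^{C_2}$ w.h.p., uniformly in $k\ge0$. If $\mu<2/N$, then $\sup_kE\|x_k\|^4\le M^C$. In that case the limiting MSD of NSAF, denoted $\mathrm{MSD}_0$, exists and lies in $[c,C]$.*

*Proof.* Let $\Phi_{k,j}=(\mathbf I-\mu A_{k-1})\cdots(\mathbf I-\mu A_j)$. Then

$$\|x_k\|\le\|\Phi_{k,0}\|\,\|w^o\|+\sum_{j<k}\|\Phi_{k,j+1}\|\,F_j,\qquad F_j=h\|U_jD_j\nu_j\|+C\beta\sqrt M.$$

The sequence $F_j$ is stationary and $F_j\prec1$. The density of $\xi$ is bounded (see Appendix B). By (7), nine entries of a column of $U_j$, spaced $N$ apart, therefore have a bounded joint density. This gives $EF_j^8\le M^C$.

Cut the times before $k$ into blocks of length $n=M^2$. Call a block *good* if $\|M^{-1}U_j^TU_j-\Gamma_0\|\le c_1$ throughout it and $\sum_jU_jU_j^T\succeq2M\mathbf I$, where $c_1$ is a small constant. By Lemma 1, a block is good w.h.p. In a good block, $\mu\|A_j\|\le2-c$ and $\sum_jA_j\succeq\mathbf I$.

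Let a unit vector $e$ have successive images $e_j$ across a good block, with total loss $\ell$ in squared norm. Then $\sum_je_j^TA_je_j\le C\ell$ and $\|e_j-e\|^2\le Cn\ell$. Thus $1\le\sum_je^TA_je\le Cn^2\ell$, so a good block contracts by a factor $1-cn^{-2}$. Any block expands by at most $(2N)^n$.

For a stationary nonnegative sequence, the maximal ergodic inequality states that $P(\sup_i i^{-1}\sum_{l\le i}X_l>a)\le EX_1/a$. Apply it to the indicators of bad blocks and to $F_j1\{F_j>M\}$. W.h.p., for every $i$, the last $i$ blocks contain at most $in^{-4}$ bad ones, and their $F_j$ sum to at most $2inM$. A transition matrix starting in the $i$th block then has norm at most $Ce^{-ci/n^2}$. Summing over $i$ proves the first claim.

If $\mu<2/N$, every step is nonexpansive, because $\|A_j\|\le N$. Truncate $g$ at length $n\lceil\sqrt i\rceil$. Except with probability $Ce^{-c\sqrt i}$, this changes no sample in the last $i$ blocks by more than $M^{-10}$. At least $c\sqrt i$ of the truncated blocks are independent, and each is good with a fixed margin with probability at least $3/4$. By Hoeffding's inequality,

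$$E\|\Phi_{k,j}\|^8\le Ce^{-c\sqrt i/n^2}\qquad\text{if }k-j\ge in.\tag{22}$$

The Minkowski and Cauchy–Schwarz inequalities give the fourth-moment bound.

For $\beta=0$, stationarity and (22) give

$$\mathrm{MSD}_0=\sum_{j<0}E\operatorname{tr}\big(\Phi_{0,j+1}\,h^2U_jD_j\Sigma D_jU_j^T\,\Phi_{0,j+1}^T\big).$$

Terms more than $M^9$ blocks back are negligible, and so is the event that one of the last $M^9$ blocks is bad. In a good block, the middle matrix lies between two positive constant multiples of $h[\mathbf I-(\mathbf I-\mu A_j)^2]$. With this replacement the sum telescopes to $hM(1-o(1))$, and $hM=\mu$. ∎

### 3.3 Steady-state behavior

We now prove Theorem 1. Shift the time origin so that the time of interest is $\lceil M^{C_1}\rceil$. By Lemma 4, we may assume $\|x_0\|\le M^{C_2}$. The estimates below are deterministic consequences of Lemmas 1–3. They hold for all windows on one event of high probability, with the exponent $\iota$ hidden in $\prec$ taken much smaller than $\kappa$.

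Suppose that $\delta_{k+1}=(\mathbf I-\mu A_k)\delta_k+\psi_k$, where $\psi_k=hU_kD_k\rho_k-\sigma_k+hq_k$ and $\|\sigma_k\|_\infty\le2\beta$. Then

$$\|\delta_{k+1}\|^2\le\|\delta_k\|^2-ch|U_k^T\delta_k|^2-2\delta_k^T\sigma_k+Ch\big(|\rho_k|^2+\lambda^2+\|q_k\|^2+\|q_k\|\|\delta_k\|\big).\tag{23}$$

Indeed, $\|(\mathbf I-\mu A_k)\delta_k\|^2\le\|\delta_k\|^2-ch|U_k^T\delta_k|^2$ by Lemma 1(a). Young's inequality absorbs the cross terms $2h\delta_k^TU_kD_k\rho_k$ and $2\mu\delta_k^TA_k\psi_k$. Finally, $\|\psi_k\|^2\le Ch(|\rho_k|^2+\lambda^2+\|q_k\|^2)$.

**Step 1: a coarse bound.** Apply (23) with $\delta=x$, $\sigma=\beta f(w)$, $q=0$ and $\rho=\nu+O(\lambda)$. Put $n(x)=\sum_m\min(|x_m|,1)$. On $S$ we have $x_mf(w_m)\ge-|w_m^o|$, so $x^Tf(w)\ge c\,n(x)-CQ$. Also $\lambda Q\le C\sqrt T$. For a window $I=[t,t+W)$, this gives

$$\|x_{t+W}\|^2\le\|x_t\|^2-hW(cX_0-C\sqrt T),\qquad X_0=\frac1W\sum_{k\in I}\big(|U_k^Tx_k|^2+\lambda n(x_k)\big).$$

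Between any two times in the window, $\|x_k\|^2$ grows by at most $\sqrt T$.

If $X_0\ge M^{\kappa/4}\sqrt T$, the squared norm falls by at least $hW$ over the window. Otherwise, $n(x_j)\le M^{\kappa/4}T$ for some $j\in I$, and $\|a\|_I^2\prec W(X_0+1)$. Apply (17) and (18) to $x_k-x_t$, with $\Theta=\mathbf I$ and $\psi=-\beta f(w)$. For the fixed vector $x_j$, we obtain

$$W^{-1}\|U^Tx_j\|_I^2\prec X_0+1+\lambda^2W\prec M^\kappa\sqrt T.$$

Now use (15), taking for $x'$ the entries of $x_j$ of modulus above one:

$$\|x_j\|\prec M^{\kappa/2}T^{1/4}+M^{\kappa/4}T/\sqrt W\prec M^{-\kappa/4}\sqrt T.$$

Thus each window either lowers the squared norm by $hW$ or ends at this level. After polynomially many steps, $\lambda\|x_k\|\prec M^{-\kappa/4}$ for the rest of the time considered. From now on let $\delta_k=x_k-y_k$. Since $\|y_k\|\prec1$, we have $\lambda\|\delta_k\|\le M^{-\kappa/5}$.

**Step 2: energy of the difference.** Let $b=a-a^1$. Subtracting (19) and (21) from (4) gives

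$$\delta_{k+1}=\delta_k+hU_kb_k-\sigma_k+hq_k,\qquad b_k=D_k(\rho_k-U_k^T\delta_k).\tag{24}$$

Here $\|\rho\|_I\prec\sqrt W\theta$ by Lemma 3(d), Lemma 1(a) and (14). With $p$ extended by zero,

$$q_k=\frac{p_k}{hW}-\lambda\big(f_1(w_k)-f_1(w^o+v)\big),$$

$$\sigma_{k,m}=\begin{cases}\beta\big(\operatorname{sgn}x_{k,m}-\operatorname{sat}(y_{k,m}/\beta)\big),&m\in Z,\\ \beta\big(\operatorname{sgn}w_{k,m}-s_m+f_1(w_m^o+v_m)\big),&m\in S^+.\end{cases}$$

For a window $I$, define

$$\Delta=\max_{t\le k\le t+W}\|\delta_k\|,\qquad\phi=\theta+\lambda\Delta,\qquad E_m=\sum_{k\in I}|\sigma_{k,m}\delta_{k,m}|,$$

$$X=\frac{\|U^T\delta\|_I^2}W+\frac1{hW}\sum_{m\in Z}E_m .$$

Lemma 3(c) gives $\|q_k\|\prec\phi$. On $Z$ we have $\sigma\delta\ge|\sigma\delta|-4\beta^2$. On $S^+$, monotonicity of $\operatorname{Sgn}$ and (10) give $\sigma\delta\ge-2\beta|p|$, and $\beta\|p_k\|_1\prec h\theta^2$ by (14). Summing (23), we get

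$$\|\delta_{t+W}\|^2\le\|\delta_t\|^2-chWX+O_\prec\big(hW\phi(\phi+\Delta)\big).\tag{25}$$

Since $hW\le M^{-c}$, the partial sums also give $\Delta\le2\|\delta_t\|+\theta$.

**Step 3: the dissipated energy controls the difference.** With $Y=X+\phi^2$, we claim that

$$\|\delta_t\|\prec\sqrt Y+Y.\tag{26}$$

By (24), $\|b\|_I^2\prec WY$. For $m\in Z$, put

$$P_m=hb_m^\sharp+h\sum_{k\in I}|q_{k,m}|+\pi_m+3\beta.$$

By (17) and Lemma 3(b), $\|P\|^2\prec hWY$. We first show that

$$|\delta_{t,m}|\min(|\delta_{t,m}|,R)\le16P_m^2+8E_m.\tag{27}$$

By symmetry, it suffices to treat $e:=\delta_{t,m}>4P_m$.

*Case 1*: $\delta_{k,m}$ falls below $e/2$ by time $t+W$. Before the first such time, the $\sigma_{k,m}$ sum to at least $e/2-P_m\ge e/4$. Hence $E_m\ge e^2/8$.

*Case 2*: $\delta_{k,m}\ge e/2$ up to time $t+W$. Suppose that $e\le2R$, so that $|x_{t,m}|\le3R$. By Lemma 2, $x_{t+W,m}$ is within $P_m-\pi_m$ of the flow driven by $a^1$ from $x_{t,m}$. That flow ends within $\pi_m$ of $y_{t+W,m}$. So $|\delta_{t+W,m}|\le P_m<e/2$, a contradiction. Therefore $e>2R$, and $x_{k,m}>0$ throughout the window. By (19) and Lemma 3(a), $|\beta\sum_{k\in I}\operatorname{sat}(y_{k,m}/\beta)|\le3R$. Thus $\sum_{k\in I}\sigma_{k,m}\ge5R$ and $E_m\ge eR$. This proves (27).

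Split $Z$ into $H=\{m:|\delta_{t,m}|>R\}$ and $H'=Z\setminus H$. Summing (27),

$$\|\delta_{t,H'}\|^2+R^2|H|+R\|\delta_{t,H}\|_1\prec hWY.\tag{28}$$

We apply (18) three times. On $H'$ we apply it to $\delta_k$, using the last part of Lemma 2. On $H$ and on $S^+$ we apply it to $\delta_k-\delta_t$, with $\Theta=\mathbf I$ and $\psi=-\sigma+hq$. This gives

$$\begin{aligned}\|U_{H'}^T\delta_{H'}\|_I&\prec\sqrt M\big(\|\delta_{t,H'}\|+hW\phi\big)+\|b\|_I+\sqrt W\beta M,\\ \|U_H^T(\delta-\delta_t)_H\|_I&\prec\sqrt M\big(R\sqrt{|H|}+hW\phi\big)+\|b\|_I,\\ \|U_{S^+}^T(\delta-\delta_t)_{S^+}\|_I&\prec\sqrt W\big(\beta W\sqrt Q+hW\phi\big)+\|b\|_I.\end{aligned}$$

By (14) and (28), each right side is $O_\prec(\sqrt{WY})$. So is $\|U^T\delta\|_I$. Hence the fixed vector $\delta_{t,S^+\cup H}$ satisfies $\|U^T\delta_{t,S^+\cup H}\|_I\prec\sqrt{WY}$. Now (15) and (28) give

$$\|\delta_{t,S^+\cup H}\|\prec\sqrt Y+\frac{hWY}{R\sqrt W}=\sqrt Y+8Y\sqrt{T/W}.$$

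Together with (28), this proves (26).

**Step 4: conclusion.** Suppose that $\|\delta_t\|\ge M^{\kappa/10}\theta$, and put $\omega=\min(\|\delta_t\|,1)$. Then $\Delta\le3\|\delta_t\|$. Step 1 and the bound $\lambda\le CM^{-\gamma/2}$ give $\phi\le CM^{-\kappa/10}\omega$. Thus

$$\phi(\phi+\Delta)\le CM^{-\kappa/10}\omega\|\delta_t\|,$$

whereas (26) gives $Y\ge M^{-\iota}\omega\|\delta_t\|$. By (25),

$$\|\delta_{t+W}\|^2\le\|\delta_t\|^2-hWM^{-2\iota}\omega\|\delta_t\|.$$

The decrement is at least $M^{-C}$, so the level $M^{\kappa/10}\theta$ is reached in polynomial time. Choose $C_1$ to cover this time and that of Step 1. The decrease above this level and the bound $\Delta\le2\|\delta_t\|+\theta$ keep $\|\delta_k\|\le7M^{\kappa/10}\theta$ afterwards. By Lemma 3(e),

$$\|x_k\|^2=\mathcal M(\beta)+O_\prec(r^2M^{-\gamma/25}).$$

This proves (12). For $\mu<2/N$, the fourth-moment bound in Lemma 4 makes the exceptional event negligible in expectation. ∎

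## 4. Selection of the intensity parameter

Define $\bar v$, which does not depend on $\beta$, by

$$(K\bar v)_m=-f(w_m^o)\quad(m\in S),\qquad-(K\bar v)_m\in\operatorname{Sgn}(\bar v_m)\quad(m\notin S),\tag{29}$$

and let $B=\|\bar v\|$. As for (10), the solution is unique and $B\le C\sqrt Q$. The equations on $S$ give $B\ge c\sqrt Q$.

Write $w_{\min}=\min_{m\in S}|w_m^o|$ and $\mathrm{MSD}(\beta)=\limsup_kE\|x_k\|^2$. Let $\mathcal B$ be the interval of intensities allowed by (6).

**Theorem 2**: *Let Assumptions 1–4 hold, with $0<\mu<2/N$, $Q\le M^{1-3\gamma}$ and $w_{\min}\ge c/\sqrt Q$.*

*(a) Along any sequence of $\beta\in\mathcal B$ with $\lambda/w_{\min}\to0$,*

$$\mathrm{MSD}(\beta)=(1+o(1))\Big(\frac{\beta^2M^2B^2}{\mu^2}+\frac{\mu^4V^2}{2M^3\beta^2}\Big).\tag{30}$$

*(b) The infimum of the MSD over $\mathcal B$ is asymptotically attained at $\beta_{\rm opt}$, where*

$$\beta_{\rm opt}=\Big(\frac{\mu^6V^2}{2B^2M^5}\Big)^{1/4},\qquad\inf_{\beta\in\mathcal B}\mathrm{MSD}(\beta)=(1+o(1))\frac{\sqrt2\,\mu VB}{\sqrt M}.\tag{31}$$

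*(c) Suppose that $\sqrt Q\,w_{\min}\to\infty$. Put*

$$\beta^*=\frac{\mu\sqrt{\mathrm{MSD}_0}}{MB},\tag{32}$$

*and take $C_0$ large enough that $2\beta^*\in\mathcal B$. Fix $\iota\in(0,1)$. For large $M$ and $\beta\in\mathcal B$, we have $\mathrm{MSD}(\beta)<\mathrm{MSD}_0$ if $\beta\le(1-\iota)\beta^*$, and $\mathrm{MSD}(\beta)>\mathrm{MSD}_0$ if $\beta\ge(1+\iota)\beta^*$.*

*Proof.* For each $m\in S$, either $v_m=-w_m^o$, so that $|v_m|\ge c\lambda$, or $|(Kv)_m|=\lambda|f(w_m^o+v_m)|\ge c\lambda$. Hence $\|v\|\asymp\lambda\sqrt Q$. By Theorem 1, $\mathrm{MSD}(\beta)=(1+o(1))\mathcal M(\beta)\asymp r^2$ uniformly on $\mathcal B$.

The vector $v/\lambda$ solves (29) up to an error of at most $C|v_m|/w_{\min}$ in coordinate $m$. To see this, use the Lipschitz bound on $f_1$, and note that a sign on $S$ can change only if $|v_m|\ge w_{\min}$. Strong monotonicity gives $\|v/\lambda-\bar v\|\le C\lambda\sqrt Q/w_{\min}$, which proves (a).

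For (b), we have $r^2\ge2\sqrt{Q/M}$, and $r^2=O(\sqrt{Q/M})$ only if $T\asymp\sqrt{QM}$. Such intensities belong to $\mathcal B$ and satisfy $\lambda/w_{\min}\to0$. It remains to minimize (30).

For (c), Lemma 4 gives $\beta^*\asymp1/(M\sqrt Q)$, so the required $C_0$ exists. Formula (30) now holds uniformly on $\mathcal B$, and its second term tends to zero. Therefore $\mathrm{MSD}(\beta)/\mathrm{MSD}_0=(\beta/\beta^*)^2+o(1)$. ∎

**Remark 2**: Equation (32) takes the place of [1, (49)]. It involves only the MSD of the linear NSAF algorithm and the deterministic number $B$. The best intensity is smaller than $\beta^*$ by a factor of order $(Q/M)^{1/4}$.

## 5. Example

Take $N=1$, the $l_1$ penalty, and a unit-variance Gaussian first-order autoregressive input with pole $\alpha\in(0,1)$. The theorems then cover every $\mu\in(0,2)$. With $\alpha'=(1-\mu)\alpha$,

$$G(q)=\frac{1-\alpha q}{1-\alpha'q},\qquad V=\sigma_\eta^2\,\frac{1-\alpha^2}{1-\alpha'^2}.$$

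The entry $K_{mm'}$ is the coefficient of $q^{m-m'}$ in $G(q)\Gamma(q)$. It equals $K_0\alpha'^{\,m-m'}$ for $m\ge m'$ and $K_0\alpha^{m'-m}$ otherwise, where $K_0=(1-\alpha^2)/(1-\alpha\alpha')$.

Suppose that the minimal spacing of the nonzero taps tends to infinity. The vector supported on $S$ that solves the equations on $S$ in (29) has $|(K\bar v)_m|\le\alpha+o(1)<1$ off $S$. It is therefore the solution, and $B\sim\sqrt Q/K_0$. Under the conditions of Theorem 2(a),

$$\mathrm{MSD}(\beta)\sim\frac{\beta^2M^2Q}{\mu^2}\Big(\frac{1-\alpha\alpha'}{1-\alpha^2}\Big)^2+\frac{\mu^4\sigma_\eta^4}{2M^3\beta^2}\Big(\frac{1-\alpha^2}{1-\alpha'^2}\Big)^2.\tag{33}$$

Discarding the correlations between successive regressors amounts to putting $G=1$, which replaces both squared factors by one. For $\alpha=0.9$ and $\mu=0.5$, the factors are about $9.8$ and $0.057$. The best intensity is then about $0.28$ times the value obtained with $G=1$.

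**Remark 3**: The Gaussian approximation also changes a leading constant, even for white input. Appendix B shows that a rescaled zero tap $Y$ of $y^0$ has $E|Y|\to V/2$ and $EY^2\to V^2/2$. These are the moments of the classical Laplace law of Brownian motion with constant drift toward zero. A centered Gaussian variable with the same $E|Y|$ has a second moment smaller by the factor $\pi/4$.

## 6. Conclusions

Under Assumptions 1–4, we have obtained the steady-state deviation of four sparsity-aware NSAF algorithms on a long tapped delay line at fixed step size. For $\mu<2/N$ and nonzero taps that are not too small, the formula gives the best intensity and the threshold of superiority over NSAF within the range (6). We make no claim for intensities outside that range, or about expectations when $\mu\ge2/N$. The error exponent is not optimized, and we have not tested the accuracy at practical filter lengths.

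## Appendix A: Proofs of Lemmas 1 and 2

In the probabilistic arguments of the appendices, we truncate $g$ and $G$ to their first $L$ terms, keeping $v$, $s$ and $Z$ unchanged. Both responses decay exponentially, $\operatorname{soft}$ is 1-Lipschitz, and all time spans are polynomial. So truncation changes the regressors and reference quantities by $O_\prec(M^{-D})$ for every $D$, and preserves (7). We omit errors of this size. We use the Hanson–Wright inequality [17] in the form $\xi^TF\xi-E\,\xi^TF\xi\prec\|F\|_{\rm F}$ for deterministic $F$.

*Proof of Lemma 1.* Part (a) follows from sub-Gaussian tails and the Hanson–Wright inequality.

For (b), each subband contributes a submatrix of a Toeplitz matrix built from $O(n)$ consecutive samples. Its norm is at most the supremum of the trigonometric polynomial with those coefficients. A sub-Gaussian bound on a polynomially fine grid shows that this supremum is $O_\prec(\sqrt n)$.

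For (c), we use the following result [15, Section 4]. Take any fixed $n_1$ rows of a circulant matrix of order $n_2$, generated by independent sub-Gaussian variables of mean zero and variance one, and divide by $\sqrt{n_1}$. If

$$n_1\ge Cn_3\max\{\log^2n_3\log^2n_2,\ \log(1/\eta_0)\},$$

then with probability at least $1-\eta_0$ this matrix preserves the squared norms of all $n_3$-sparse vectors up to a factor $1\pm\frac12$.

Now $(U_k^Tx)_i=\sum_n\xi(kN-n)(g^{(i)}*x)_n$, where $g^{(i)}$ is the $i$th component of $g$. The vector $g^{(i)}*x$ is $2n_IL$-sparse, and $\sum_i\|g^{(i)}*x\|^2\asymp\|x\|^2$ by (7). Embed $(\xi(kN-n))$ in a circulant of order $N|I|+M+L$ and take $\eta_0=e^{-L}$. This gives the first claim.

For (15), follow [16]. Split $x''$ into groups $x^1,x^2,\dots$ of $n_I$ entries in decreasing order of modulus. Then $\sum_{j\ge2}\|x^j\|\le\|x''\|_1/\sqrt{n_I}$. Apply the lower isometry bound to $x'+x^1$ and the upper bound to the other groups. ∎

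*Proof of Lemma 2.* Every subinterval is a disjoint union of dyadic intervals, with at most two from each level. At each level,

$$\sum_{I'}\sum_{m\in J}\Big|\sum_{k\in I'}z_{k,m}^Tb_k\Big|^2\le\Lambda^2\|b\|_I^2.$$

Summing over the $O(\log M)$ levels bounds $\|b^\sharp\|$.

In coordinate $m$, the forcing at time $j$ reaches time $k$ with weight $\Pi_{j,k}=\prod_{j<i<k}\Theta_{i,m}$. This weight lies in $[0,1]$ and is monotone in each index. A sum with such weights is at most the largest modulus of an unweighted interval sum. This proves (17).

For (18), pair the left side with a sequence $e$ such that $\|e\|_I=1$, and define $e^\sharp$ using $z_{k+l,m}$. The initial condition and the $\psi_j$ contribute at most $\|e^\sharp\|(\|d_t\|+\sum_j\|\psi_j\|)$. What remains is

$$h\sum_m\sum_{j<k}(z_{k+l,m}^Te_k)\,\Pi_{j,k}\,(z_{j,m}^Tb_j).$$

Each pair $j<k$ lies in the left and right halves $I^-,I^+$ of exactly one dyadic interval. There $\Pi_{j,k}$ factors at the midpoint into two monotone weights. That interval therefore contributes at most

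$$h\sum_m(b|_{I^-})_m^\sharp\,(e|_{I^+})_m^\sharp\le Ch\Lambda^2\log^2M\,\|b\|_{I^-}\|e\|_{I^+}.$$

Apply the Cauchy–Schwarz inequality within each level and sum over levels. This proves (18).

For the last claim, construct a solution $\hat d$ of (16) coordinatewise. Let $\Theta_k\hat d_k$ be the point of the segment from $0$ to $\hat d_k$ that is closest to $d_k-\sigma_k$. Either $d_k-\sigma_k$ lies between $0$ and $d_k$, or its modulus is at most $3\beta$. Hence $|d_{k+1}-\hat d_{k+1}|\le\max(|d_k-\hat d_k|,3\beta)$. ∎

## Appendix B: Flows with an independent drive

Fix a tap and write $\zeta_k=z_{k,m}^Ta_k$. Iterating $\operatorname{soft}(y)\le\max(y-\beta,0)$, and using symmetry, gives

$$|y_k|\le\max\Big\{|y_t|+h\Big|\sum_{i=t}^{k-1}\zeta_i\Big|-\beta(k-t),\ \max_{t\le j<k}\Big[h\Big|\sum_{i=j}^{k-1}\zeta_i\Big|-\beta(k-j-1)\Big]\Big\}.\tag{B1}$$

On a time interval of polynomial length, call a drive $a$ *free of* $J\subset Z$ if:

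- $|a_k|\prec1$;
- $a_k-\nu_k$ is a function of the input and of the $\nu_j$ with $j<k$;
- $a$ is a function of the noise and of innovations that do not occur in any $z_{k,m}$ with $m\in J$ and $k$ in the interval.

The drive $a^0$ is free of $Z$.

**Lemma 5**: *For drives free of $J$, the following hold for the taps in $J$.*

*(a) A flow started at zero satisfies $|y_{k,m}|\prec h\sqrt T$.*

*(b) Over one window, the image of $[-3R,3R]$ has diameter $O_\prec(M^{-D})$ for every $D$.*

*(c) Let $d$ be a flow started at zero, or a difference of two such flows. If $\|d_{k-L}\|\prec\alpha$ with $\alpha$ deterministic, then $|U_{k,J}^Td_{k-L}|\prec\alpha$.*

*Proof.* Condition on the noise and on the innovations that do not occur in the $z_{k,m}$, $m\in J$. A sum of $n$ consecutive $\zeta_i$ is then a linear form in $\xi$, of size $O_\prec(\sqrt n)$. Since $hM^\iota\sqrt n-\beta n\le M^{2\iota}h\sqrt T$, (B1) gives (a).

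For (c), expand $z_{k,m}=\sum_{l<L}g_l\xi(kN-m-l)$. Among the unconditioned innovations, $d_{k-L,m}$ involves only those with index below $kN-m-l$. For each $l$, the sum over decreasing $m$ is therefore a martingale transform of sub-Gaussian variables. Its exponential tail bound gives (c).

For (b), put $R_0=M^{\kappa/4}h\sqrt T$. We have $\beta W/2=4R$ and $h\sqrt W\le8M^{-\kappa/2}R$. By (B1), there is an event $\Omega$ of high probability on which all trajectories from $[-3R,3R]$ lie in $[-R_0,R_0]$ during the second half of the window.

Fix an integer $n$, and split that half into intervals $I_1,\dots,I_n$ of length at least $W/(3n)$. Given the input and the earlier noise, $|a_k|\ge c$ has probability at least $1/2$. By Azuma's inequality, we may include in $\Omega$ the conditions $\|a\|_{I_i}^2\ge cW/n$.

By (7), the linear map from the innovations to $(z_{k,m})_k$ has a right inverse of norm at most $C$. So, given $a$, there are linearly independent vectors $e_1,\dots,e_n$ with $\|\sum_i\tau_ie_i\|\le C\|\tau\|$ and the following property. Adding $\tau_ie_i$ to $\xi$ adds $\tau_ia_k/\|a\|_{I_i}$ to $z_{k,m}$ for $k\in I_i$, and leaves the other $z_{k,m}$ of the window unchanged.

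Condition also on the component of $\xi$ orthogonal to the $e_i$. By Assumption 3, the density $\varrho$ of the coordinates $\tau$ has $\nabla^2\log\varrho\succeq-C\mathbf I$. Thus, for every $\tau^0$,

$$\varrho(\tau)\ge\varrho(\tau^0)\exp\big(\nabla\log\varrho(\tau^0)^T(\tau-\tau^0)-C\|\tau-\tau^0\|^2\big).$$

Integrating gives $\varrho\le C^n$. The same argument bounds the density of $\xi$.

The flow map $\Psi$ over the window is nondecreasing and piecewise linear. For almost every start $x$, $\Psi'(x)$ equals one if the trajectory avoids $[-\beta,\beta]$ during the window, and zero otherwise.

Fix $x$ and $\tau_1,\dots,\tau_{i-1}$. The position at the end of $I_i$ is a nondecreasing function of $\tau_i$, and does not depend on the later coordinates. Its slope is $h\|a\|_{I_i}$ wherever $[-\beta,\beta]$ is avoided during $I_i$. So the values of $\tau_i$ that give both avoidance and an endpoint in $[-R_0,R_0]$ have measure at most

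$$\frac{2R_0}{h\|a\|_{I_i}}\le C_nM^{-\kappa/4}.$$

Integrate over $\tau_n,\dots,\tau_1$ and then over $x$:

$$E\big[1_\Omega\operatorname{diam}\Psi([-3R,3R])\big]\le C_nR\,M^{-n\kappa/4}.$$

Since $n$ is arbitrary, Markov's inequality proves (b). ∎

By (a) and (b), $y^0$ may be restarted from zero at any time at least $W$ before it is used, with negligible error.

**Lemma 6**: *For $0\le k\le M^C$, $\ \|y_k^0\|^2=\frac12Mh^2TV^2\,\big(1+O_\prec(M^{-\kappa})\big)$.*

*Proof.* All variables below have polynomially bounded moments, so bounds in the sense of $\prec$ pass to expectations. Fix $m\in Z$, and put $Y_k=y^0_{k,m}/(h\sqrt T)$ and $\zeta_k=z_{k,m}^Ta_k^0$. Then $Y_k\prec1$ and

$$Y_{k+1}-Y_k=\lambda\zeta_k-\lambda^2\operatorname{sat}(Y_k/\lambda^2).$$

The sequence $\zeta$ is stationary and centered. By Parseval's identity, its autocovariances sum to $V$.

Let $\ell=\lceil\sqrt T\rceil$ and $\Xi=\lambda\sum_{j=k}^{k+\ell-1}\zeta_j$. Then $\Xi\prec T^{-1/4}$ and $E\Xi^2=\ell V/T+O_\prec(T^{-1})$. Moreover, $\Xi$ is independent of $Y_{k-L}$, and $Y_k-Y_{k-L}\prec\lambda$. Over these $\ell$ steps, $Y$ moves by $O_\prec(T^{-1/4})$.

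Let $\varphi(Y)$ be $Y^2$ or $|Y|^3$. In both cases $\varphi''$ is Lipschitz and $\varphi'(Y)\operatorname{sat}(Y/\lambda^2)=|\varphi'(Y)|+O(\lambda^2)$. Taylor's formula gives

$$\varphi(Y_{k+\ell})-\varphi(Y_k)=\varphi'(Y_{k-L})\Xi+\tfrac12\varphi''(Y_{k-L})\Xi^2-\frac\ell T|\varphi'(Y_k)|+O_\prec(T^{-3/4}).$$

By restarting and stationarity, the left side has negligible expectation. Hence

$$E|\varphi'(Y_k)|=\tfrac V2E\varphi''(Y_k)+O_\prec(T^{-1/4}).$$

Up to this error, the two choices of $\varphi$ give $E|Y_k|=V/2$ and $EY_k^2=V\,E|Y_k|=V^2/2$. Since $|Z|=M-O(Q)$, the mean of $\|y_k^0\|^2$ is as claimed.

For concentration, restart at $k-W$. Given the input, (17) shows that $\|y_k^0\|$ is a Lipschitz function of the Gaussian noise, with constant $O_\prec(M^{-1/2})$. Resampling the noise therefore changes $\|y_k^0\|^2$ by $O_\prec(\sqrt T/M)$.

Given the noise, coordinates more than $CW$ apart use disjoint innovations. Split the coordinates into $O(W)$ classes of independent variables and apply the Marcinkiewicz–Zygmund inequality. This shows that resampling the input changes $\|y_k^0\|^2$ by $O_\prec(h^2T\sqrt{MW})$. Both changes are $O_\prec(M^{-\kappa}T/M)$, and Jensen's inequality gives the same bound for the deviation from the mean. ∎

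## Appendix C: Proof of Lemma 3

**Step 1: parts (a) and (c).** Lemma 5 gives $|\mathcal R(y^0)_k|\prec\sqrt{T/M}$. Also $|U_k^Tv|\prec\|v\|$. Hence $|a_k^1-a_k^0|\prec r$. We claim that, for every tap $m$ and every interval $I'$ of length at most $W$,

$$\sum_{k\in I'}z_{k,m}^Ta_k^1=|I'|\lambda s_m+O_\prec(\sqrt W).\tag{C1}$$

Consider the three terms of $a^1$ in (20).

- The term $a^0$ contributes $O_\prec(\sqrt W)$, by independence.
- The term $-G*U^Tv$ contributes a quadratic form in $\xi$ with mean $-|I'|(Kv)_m=|I'|\lambda s_m$. By (7), its matrix is a product of one matrix of norm at most $C$ and one of Frobenius norm at most $C\sqrt W\|v\|$. The Hanson–Wright inequality bounds its fluctuation by $O_\prec(\sqrt W)$.
- In the last term, restart $y^0$ at $2W$ steps before $I'$, unless it starts later. Given the input, this contribution is an odd function of the Gaussian noise. By (18), its Lipschitz constant is $O_\prec(\sqrt W\,hM)$. Gaussian concentration bounds it by $O_\prec(\sqrt W)$.

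This proves (C1). For $m\in Z$, it gives $h(a^1)_m^\sharp\le R/2+O_\prec(M^{-\kappa/2}R)\le R$. Then (B1) gives $|y_{k,m}^1|\le R$ during the first $W$ steps, and induction over the windows $[k-W,k)$ gives it afterwards. This is (a).

Summation by parts in (21), over successive windows, gives $|p_{k,m}|\prec h\sqrt W$. Thus $\|p_k\|\prec hW\sqrt{Q/W}$, which is (c).

**Step 2: leaving out a block of taps, and part (b).** We work on $[t-2W,t+W)$, with $y^0$ restarted at $t-4W$ inside the definition of $a^1$. Split the taps into $n=\lfloor\sqrt{M/W}\rfloor$ intervals $J_1,\dots,J_n$ of nearly equal length. Let $\mathcal R_j$ be the part of $\mathcal R$ that comes from $J_j\cap Z$, and define

$$a^{(j)}=a^0-G*\sum_{|i-j|\ge2}\big(U_{J_i}^Tv_{J_i}+\mathcal R_i(y^0)\big).$$

Since $M/n\gg W$, nonadjacent blocks use disjoint innovations during these times. By Lemma 5,

$$|a_k^1-a_k^{(j)}|\prec r_j,\qquad r_j^2=\sum_{|i-j|\le1}\|v_{J_i}\|^2+\frac T{Mn},\qquad\sum_jr_j^2\le Cr^2.$$

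So $|a_k^{(j)}-a_k^0|\prec r$, and $a^{(j)}$ is free of $J_j\cap Z$. On one block, $\Lambda^2\prec M/n$.

Compare the flows driven by $a^1$ and $a^{(j)}$ from the same start. Lemma 5(b) and (17) give $\pi_m\le2h(a^1-a^{(j)})_m^\sharp$ on $J_j\cap Z$, up to a negligible error. Therefore

$$\|\pi\|^2\prec\sum_jh^2\frac MnWr_j^2\prec\frac{hWr^2}n\prec hW\theta^2.$$

This proves (b). It also proves the same bound for the window $[t-2W,t-W)$.

**Step 3: comparison of $y^1$ with $y^0$, and part (e).** Let $\hat y(a)$ be the flow driven by $a$ from zero at time $t-2W$. By (a) and Step 2, $y^1-\hat y(a^1)$ has norm $O_\prec(\sqrt{hW}\theta)$ from time $t-W$ on. By (18), its image under $\mathcal R$ has norm $O_\prec(\sqrt W\theta)$ on $I$. The difference $y^0-\hat y(a^0)$ is negligible from time $t-W$ on.

By (17), $\|\hat y_k(a^1)-\hat y_k(a^0)\|\prec r\sqrt{W/M}$. Hence $\|y_k^1-y_k^0\|\prec\theta$. Together with (c), Lemma 6 and the identity $Mh^2T=\mu^4/(M^3\beta^2)$, this proves (e).

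Next, (18) gives

$$\big\|\mathcal R_j\big(\hat y(a^1)-\hat y(a^{(j)})\big)\big\|_I\prec\sqrt W\,r_j/n.$$

Both $a^{(j)}$ and $a^0$ are free of $J_j\cap Z$. So (17) and Lemma 5(c) give

$$\big|\mathcal R_j\big(\hat y(a^{(j)})-\hat y(a^0)\big)_k\big|\prec h\sqrt{M/n}\,\sqrt W\,r.$$

Summing over $j$ and using (14),

$$W^{-1/2}\|\mathcal R(y^1)-\mathcal R(y^0)\|_I\prec\theta+\frac r{\sqrt n}+r\sqrt{\frac{nW}M}\prec\theta.\tag{C2}$$

**Step 4: part (d).** Expand the last $L$ steps of (19) and use Lemma 1(a):

$$\begin{aligned}U_{k,Z}^Ty_k^1&=\mathcal R(y^1)_k+h\sum_{j=1}^LU_{k,Z}^TU_{k-j,Z}\,a_{k-j}^1+O_\prec(\beta M)\\&=\mathcal R(y^1)_k+\mu\sum_{j\ge1}\Gamma_ja_{k-j}^1+O_\prec(\lambda+M^{-1/2}+Q/M).\end{aligned}$$

By (8) and (20),

$$a_k^1+\mu\sum_{j\ge1}\Gamma_ja_{k-j}^1=\nu_k-U_k^Tv-\mathcal R(y^0)_k.$$

Consequently,

$$a_k^1+U_k^Ty_k-\nu_k=\mathcal R(y^1)_k-\mathcal R(y^0)_k+U_{k,S^+}^Tp_k+O_\prec(\theta).$$

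Finally, apply (18) to (21), with $\Lambda^2\le CW$:

$$\|U_{S^+}^Tp\|_I\prec\sqrt W\big(\|p_t\|+\beta W\sqrt Q+hW\big)\prec\sqrt W\theta.$$

Together with (C2), this proves (d). ∎

## References

[1] Y. Yu, H. Zhao, R. C. de Lamare, and L. Lu, "Study of sparsity-aware subband adaptive filtering algorithms with adjustable penalties," arXiv:1810.07559, 2018.

[2] K. A. Lee and W. S. Gan, "Improving convergence of the NLMS algorithm using constrained subband updates," *IEEE Signal Process. Lett.*, vol. 11, 2004.

[3] Y. Chen, Y. Gu, and A. O. Hero, "Sparse LMS for system identification," in *Proc. ICASSP*, 2009.

[4] Y.-S. Choi, "Subband adaptive filtering with $l_1$-norm constraint for sparse system identification," *Math. Probl. Eng.*, 2013.

[5] G. Guo, Y. Yu, R. C. de Lamare, Z. Zheng, L. Lu, and Q. Cai, "Study of proximal normalized subband adaptive algorithm for acoustic echo cancellation," arXiv:2108.10219, 2021.

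[6] D. Liu, H. Zhao, and Y. Zhou, "$L_0$-norm constraint normalized subband adaptive filtering algorithm: Performance development and AEC application," arXiv:2304.04647, 2023.

[7] J. Chen, C. Richard, Y. Song, and D. Brie, "Transient performance analysis of zero-attracting LMS," *IEEE Signal Process. Lett.*, vol. 23, 2016.

[8] A. Al-Shabili, S. Jimaa, and L. Weruaga, "Minimum mean square deviation in ZA-NLMS algorithm," in *Proc. ICASSP*, 2017.

[9] C. Wang and Y. M. Lu, "Online learning for sparse PCA in high dimensions: Exact dynamics and phase transitions," arXiv:1609.02191, 2016.

[10] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[11] P. M. Clarkson and P. R. White, "Simplified analysis of the LMS adaptive filter using a transfer function approximation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 35, 1987.

[12] H. J. Butterweck, "Traveling-wave model of long LMS filters," in *Least-Mean-Square Adaptive Filters*, S. Haykin and B. Widrow, Eds., Wiley, 2003, pp. 35–78.

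[13] M. Rupp and A. H. Sayed, "A time-domain feedback analysis of filtered-error adaptive gradient algorithms," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[15] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014; arXiv:1207.0235.

[16] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
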